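# Second Order Limits to the Estimation of Depth

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the estimation of the projection depth (with median and MAD) and of the Tukey halfspace depth at a fixed point whose optimal direction is unique and nondegenerate. The density ranges over a small $\beta$–Hölder neighborhood, $\beta\ge1$, of a smooth, positive, rapidly decreasing density. Up to factors $n^{o(1)}$, the smallest remainder that any estimator can have in the usual linear representation is $n^{-(3\beta+1)/(4\beta+2)}$, and the smallest bias of an estimator with polynomially bounded second moments is $n^{-\beta(\beta+1)/(2\beta+1)}$. A root-$n$ estimator, possibly randomized, whose normal approximation has the classical error $O(n^{-1/2})$ exists if and only if $\beta\ge(1+\sqrt5)/2$.

**Key Words:** Projection depth, halfspace depth, minimax bias, Berry–Esseen bound.

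**AMS subject classification:** Primary 62G20; Secondary 62C20, 62E20.

## 1 Introduction

Inference based on data depth rests on approximations to the distribution of the sample depth. Two widely used depths are the halfspace depth (Tukey, 1975) and the projection depth (see Zuo, 2003). Their first order theory was developed by Massé (2004) and by Arcones, Cui and Zuo (2006). Each depth is an extremum over directions. At a point $x$ with a single optimal direction, the depth $D(F)$ of $x$ satisfies, under mild conditions,

$$D(F_n)=D(F)+F_n\psi_F+o_P(n^{-1/2}), \tag{1.1}$$

where $F_n\psi_F$ is the sample mean of the influence function. Theorems 3.4 and 4.2 of Arcones et al. (2006) give such a representation uniformly outside small balls around the points with several optimal directions, when these are finite in number. They give no rate. We ask how far (1.1), and the normal approximation that follows from it, can be improved if $D(F_n)$ may be replaced by any estimator.

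The refinements known to us concern empirical estimators. Ilienko et al. (2023) prove laws of the iterated logarithm for depth regions, and the preprint arXiv:2612.23403 gives Bahadur–Kiefer rates for directional quantiles. Bounds for all estimators have been obtained in other settings. Hirano and Porter (2012) rule out locally unbiased estimation of nondifferentiable functionals, whereas the depth is differentiable at the points considered here. Derumigny and Schmidt-Hieber (2023) bound the bias–variance trade-off in nonparametric models. Akhavan et al. (2022) study first order minimax rates for the minimum of a regression function. None of these works determines the rates below.

In Section 2, we prove general lower and upper bounds for the estimation of a nondegenerate critical value. They hold over a small $\beta$–Hölder neighborhood of a smooth density, $\beta\ge1$, and involve the exponents

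$$\nu=\frac{3\beta+1}{4\beta+2},\qquad \gamma=\frac{\beta(\beta+1)}{2\beta+1}, \tag{1.2}$$

which do not depend on the dimension. Up to factors $n^{o(1)}$, the best remainder in (1.1) is $n^{-\nu}$, and the best bias under a polynomial bound on second moments is $n^{-\gamma}$. No root-$n$ estimator, studentized or not, has a normal approximation better than $n^{1/2-\gamma-o(1)}$. A randomized estimator attains this exponent as long as $\gamma\le1$. Since $\gamma=1$ means $\beta^2=\beta+1$, the golden ratio is the exact smoothness threshold for both the classical bias $O(n^{-1})$ and the classical Berry–Esseen rate.

Section 3 applies these results to the projection depth, and Section 4 to the halfspace depth, at a point with a unique and nondegenerate optimal direction. The lower bounds hold a fortiori for a depth process indexed by any set containing that point. The upper bounds are pointwise. The proofs are in Appendix A, and the bias correction is constructed in Appendix B.

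## 2 Estimation of certain critical values

Let $d\ge2$ and $\beta\ge1$. Let $F_0$ have a positive density $f_0$ in the Schwartz class of $\mathbb R^d$, for example a finite mixture of nonsingular normal densities. Let $B$ be an open ball. For $\rho>0$, let $\mathcal F$ consist of the distributions with density $f_0+g$, where

$$g=0\text{ outside }B,\qquad \int g=0,\qquad \|g\|_{C^\beta}\le\rho .$$

The $C^\beta$ norm bounds the derivatives up to order $\lceil\beta\rceil-1$, and the Hölder constants with exponent $\beta+1-\lceil\beta\rceil$ of those of the highest order. Thus $\beta=1$ means Lipschitz. We take $\rho$ so small that $f_0+g\ge f_0/2$. An estimator is a function of an i.i.d. sample $X_1,\dots,X_n$ from $F$ and possibly of an independent randomization.

For $z$ near a point $z_0\in\mathbb R^q$, consider

$$\ell(y,z)=a_0(z)+\sum_{j=1}^Ja_j(z)\,I\{u(z)'y\le t_j(z)\},\qquad L_F(z)=\int\ell(y,z)\,dF(y). \tag{2.1}$$

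Write $u_0=u(z_0)$. We use the following conditions.

**(L1)**: The functions $a_j,t_j,u$ are $C^\infty$ and $\|u\|=1$. The numbers $t_j(z_0)$ are distinct, and $a_1(z_0)\ne0$.

**(L2)**: $\nabla L_{F_0}(z_0)=0$, and $A=\nabla^2L_{F_0}(z_0)$ is nonsingular.

**(L3)**: There is $y_0\in B$ with $u_0'y_0=t_1(z_0)$ such that the gradient $e$ of $z\mapsto t_1(z)-u(z)'y_0$ at $z_0$ satisfies $e'A^{-1}e\ne0$.

The letters $c$ and $C$ denote positive constants that do not depend on $n$ or on $F\in\mathcal F$.

**Lemma 2.1.** *Assume (L1) and (L2). Let $U$ be a sufficiently small closed ball centered at $z_0$, and let $2U$ be the concentric ball of twice the radius. There is $\rho_0>0$ such that, for $\rho\le\rho_0$ and $F\in\mathcal F$:*

*(i) $\|L_F\|_{C^{\beta+1}(2U)}\le C$.*

*(ii) The map $z\mapsto z-A^{-1}\nabla L_F(z)$ is $\frac12$–Lipschitz on $U$, and $L_F$ has exactly one critical point $z_F$ in $U$.*

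*(iii) For $z,\tilde z\in2U$ and $p\ge1$, we have $|\ell(\cdot,z)|\le C$, $\operatorname{Var}_F\ell(X,z)\ge c$ and $E_F|\ell(X,z)-\ell(X,\tilde z)|^p\le C_p\|z-\tilde z\|$.*

Fix such a ball $U$ and $0<\rho\le\rho_0$. Define

$$D(F)=L_F(z_F),\qquad \psi_F=\ell(\cdot,z_F)-D(F).$$

For an estimator $T_n$ and a positive scale $S_n$, which may depend on both the data and $F$, put

$$\Delta(T_n,S_n)=\sup_{F\in\mathcal F}\ \sup_{t\in\mathbb R}\left|P_F\left\{\frac{\sqrt n\,(T_n-D(F))}{S_n}\le t\right\}-\Phi(t)\right|.$$

Our main result is the following lower bound.

**Theorem 2.1.** *Assume (L1)–(L3). Let $M\ge1$ and $\varepsilon>0$. For all sufficiently large $n$ and every estimator $T_n$:*

*(1) $\displaystyle\sup_{F\in\mathcal F}P_F\{|T_n-D(F)-F_n\psi_F|\ge cn^{-\nu}\}\ge1/4$.*

*(2) If $\sup_{F\in\mathcal F}E_FT_n^2\le n^M$, then $\displaystyle\sup_{F\in\mathcal F}|E_FT_n-D(F)|\ge n^{-\gamma-\varepsilon}$.*

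*(3) If $0<S_n\le M$, then $\Delta(T_n,S_n)\ge n^{1/2-\gamma-\varepsilon}$.*

The idea behind (2) and (3) is as follows. The data locate the optimal hyperplane only to within $\delta=n^{-\beta/(2\beta+1)}$. In a slab of width $\eta$, slightly smaller than $\delta$, the density can move mass of order $\eta^{\beta+1}$ from one side to the other. This changes $D(F)$ when the optimal hyperplane runs along the middle of the slab, and has no effect when the hyperplane misses it. The expectation of a statistic varies smoothly on the scale $\delta$, so it cannot follow this change.

The proof bounds higher derivatives of the likelihood, as in Bhattacharyya (1946). Its use of finite differences is related to the moment matching of Lepski et al. (1999).

**Theorem 2.2.** *Assume (L1) and (L2). There are nonrandomized estimators $T_n$ such that, for all large $n$ and all $F\in\mathcal F$:*

*(1) $\big(E_F|T_n-D(F)-F_n\psi_F|^2\big)^{1/2}\le Cn^{-\nu}(\log n)^C$.*

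*(2) $|E_FT_n-D(F)|\le Cn^{-\gamma}$.*

*Moreover, for each constant $V>\sup_{F\in\mathcal F}\operatorname{Var}_F\psi_F$, there are randomized estimators $\tilde T_n$ such that*

*(3) $\Delta(\tilde T_n,\sqrt V)\le C(n^{1/2-\gamma}+n^{-1/2})$.*

We have $\gamma\ge1$ exactly when $\beta^2\ge\beta+1$. Taking $\varepsilon<1-\gamma$ in Theorem 2.1 when $\gamma<1$, we obtain the following threshold.

**Corollary 2.1.** *Under (L1)–(L3), the following are equivalent:*

*(a) $\beta\ge(1+\sqrt5)/2$.*

*(b) Some estimators have mean squared error $O(n^{-1})$ and bias $O(n^{-1})$, uniformly over $\mathcal F$.*

*(c) Some estimators $T_n$, possibly randomized, and uniformly bounded scales $S_n$ satisfy $\Delta(T_n,S_n)=O(n^{-1/2})$.*

**Remark 2.1.** The estimators in Theorem 2.2 depend on the class $\mathcal F$, in particular on $\beta$. The estimator in part (3) has variance $V$ in the limit, and we do not claim the same rate with the variance $\operatorname{Var}_F\psi_F$. Nor do we claim that Theorem 2.1(3) is sharp above the golden ratio.

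## 3 Projection depth

Let $\mu(F_u)$ and $\sigma(F_u)$ be the median and the median absolute deviation (MAD) of $u'X$. The projection depth of $x$ is

$$PD(x,F)=\frac1{1+O(x,F)},\qquad O(x,F)=\sup_{\|u\|=1}\frac{u'x-\mu(F_u)}{\sigma(F_u)}. \tag{3.1}$$

Fix $x$ and assume:

**(P)**: For $F=F_0$, the supremum in (3.1) is attained at a single direction $u_0$, where the Hessian on the sphere is nonsingular. The ball $B$ meets the hyperplane $\{y:u_0'y=\mu(F_{0,u_0})+\sigma(F_{0,u_0})\}$.

For the standard normal distribution, the quotient in (3.1) is $u'x/\Phi^{-1}(3/4)$. Hence (P) holds for every $x\ne0$, with $B$ the unit ball.

To obtain the form (2.1), we treat the equations defining the median and the MAD as constraints. Let $u=(u_0+v)/\|u_0+v\|$ with $v\perp u_0$, let $z=(v,m,s,\lambda_1,\lambda_2)$, and put

$$\ell(y,z)=\frac{s}{s+u'x-m}+\lambda_1\Big(I\{u'y\le m\}-\tfrac12\Big)+\lambda_2\Big(I\{m-s<u'y\le m+s\}-\tfrac12\Big). \tag{3.2}$$

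Let $p_0$ and $p_\pm$ denote the density of $u'X$ at $m$ and $m\pm s$. The derivatives of $L_F$ in $s$ and $m$ vanish when

$$\lambda_2(p_++p_-)=-\frac{u'x-m}{(s+u'x-m)^2},\qquad \lambda_1p_0+\lambda_2(p_+-p_-)=-\frac{s}{(s+u'x-m)^2}. \tag{3.3}$$

Let $z_0$ consist of $v=0$, the median and the MAD of $u_0'X$ under $F_0$, and the multipliers given by (3.3).

**Theorem 3.1.** *Assume (P). Then (3.2) satisfies (L1)–(L3). If $\rho$ is sufficiently small, every $F\in\mathcal F$ has a unique optimal direction at $x$, and $D(F)=PD(x,F)$. Consequently, Theorems 2.1 and 2.2 and Corollary 2.1 hold for the estimation of $PD(x,F)$.*

Here $\psi_F$ is the sum of the last two terms of (3.2) at $z=z_F$. By (3.3), it is the usual influence function of $PD(x,F)$, obtained by the chain rule from those of the median and the MAD in the optimal direction.

## 4 Tukey halfspace depth

The halfspace depth of $x$ is

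$$HD(x,F)=\inf_{\|u\|=1}F\{y:u'y\le u'x\}. \tag{4.1}$$

Fix $x$ and assume:

**(H)**: For $F=F_0$, the infimum in (4.1) is attained at a single direction $u_0$, where the Hessian on the sphere is nonsingular. The ball $B$ meets the hyperplane $\{y:u_0'y=u_0'x\}$.

For the standard normal distribution, the probability in (4.1) is $\Phi(u'x)$, so (H) holds whenever $0\ne x\in B$. With $u=(u_0+v)/\|u_0+v\|$, take $z=v$, $z_0=0$ and

$$\ell(y,z)=I\{u'y\le u'x\}. \tag{4.2}$$

**Theorem 4.1.** *Assume (H). Then (4.2) satisfies (L1)–(L3). If $\rho$ is sufficiently small, every $F\in\mathcal F$ has a unique optimal direction at $x$, and $D(F)=HD(x,F)$. Consequently, Theorems 2.1 and 2.2 and Corollary 2.1 hold for the estimation of $HD(x,F)$.*

For Lipschitz densities, therefore, no root-$n$ estimator of either depth has a normal approximation uniformly better than $n^{-1/6-o(1)}$. For comparison, the cube root calculation of Kim and Pollard (1990) shows that smoothness does not bring the bias of the empirical halfspace depth below the order $n^{-2/3}$.

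**Proposition 4.1.** *Under (H), $HD(x,F_0)-E_{F_0}HD(x,F_n)\ge cn^{-2/3}$ for all large $n$.*

For $\beta>1$, both $\nu$ and $\gamma$ exceed $2/3$. The estimator $T_n$ of Theorem 2.2 then has the same limit law as $HD(x,F_n)$, while its worst case bias and remainder are smaller by a power of $n$.

## Appendix A: Proofs

Throughout, $\|\cdot\|_p$ is the $L^p(P_F)$ norm, and

$$h=n^{-1/(2\beta+1)},\qquad\delta=h^\beta .$$

We use the relations

$$\delta\le h,\qquad nh=\delta^{-2},\qquad \delta^2\le(\delta/n)^{1/2}=n^{-\nu},\qquad\delta^{\beta+1}=n^{-\gamma}.$$

*Proof of Lemma 2.1.* Write $y=tu_0+w$ with $w\perp u_0$. For $z$ near $z_0$, each halfspace in (2.1) has the form $\{t\le a+v'w\}$, where $(a,v)$ is a smooth function of $z$. The integral of a function $f$ over this halfspace has gradient

$$\int(1,w)\,f\big((a+v'w)u_0+w\big)\,dw$$

with respect to $(a,v)$. Taking $f=f_0$ shows that $L_{F_0}$ is $C^\infty$. Taking $f=g$ shows that $\|L_F-L_{F_0}\|_{C^{\beta+1}}\le C\rho$ on a fixed ball around $z_0$. This gives (i).

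Choose $U$ so that $\|I-A^{-1}\nabla^2L_{F_0}\|\le1/4$ on $U$. For small $\rho$, the map in (ii) is $\frac12$–Lipschitz and moves $z_0$ by at most $C\rho$. It is therefore a contraction of $U$ into itself, which gives (ii).

The halfspaces belonging to $z$ and $\tilde z$ have a symmetric difference of probability at most

$$C\|z-\tilde z\|\int(1+\|w\|)\sup_t\,(f_0+g)(tu_0+w)\,dw\le C\|z-\tilde z\|.$$

This gives the moment bound in (iii). By (L1), $\ell(X,z_0)$ has positive variance under $F_0$. The variance stays bounded below when $U$ and $\rho$ are small. $\square$

*Proof of Theorem 2.1.* **Step 1: an auxiliary problem that does not depend on $n$.** Now write $y=y_0+tu_0+w$ with $w\perp u_0$. The first halfspace in (2.1) is $\{t\le H(z,w)\}$, where

$$H(z,w)=\frac{t_1(z)-u(z)'(y_0+w)}{u(z)'u_0}.$$

The function $H$ is affine in $w$. It satisfies $H(z_0,w)=0$ and $\nabla_zH(z_0,0)=e$.

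For small real $\theta$ and $\tau$, consider

$$z\mapsto L_{F_0}(z)+a_1(z)\{\theta H(z,0)+\tau\}. \tag{A.1}$$

By (L2) and the implicit function theorem, this function has a critical point $z(\theta,\tau)$, smooth in $(\theta,\tau)$, with $z(0,0)=z_0$. Let $\Gamma(\theta,\tau)$ be the critical value. At $(0,0)$,

$$\partial_\theta z=-a_1(z_0)A^{-1}e,\qquad\partial_\theta\Gamma=0,\qquad\partial_\tau\Gamma=a_1(z_0)\ne0 .$$

Hence there is a smooth function $\tau(\theta)$, with $\tau(0)=\tau'(0)=0$, such that $\Gamma(\theta,\tau(\theta))=D(F_0)$. Put $z_\theta=z(\theta,\tau(\theta))$.

The derivative of $H(z_\theta,0)$ at $\theta=0$ is $-a_1(z_0)e'A^{-1}e$, which is nonzero by (L3). Thus there are $r_0,c_1>0$ such that, for all small $\theta\ge0$,

$$c_1\theta\le|H(z_\theta,w)|\le C\theta\qquad\text{whenever }\|w\|\le r_0 . \tag{A.2}$$

We take $r_0$ smaller than the distance from $y_0$ to the complement of $B$.

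**Step 2: the distributions.** Let $\chi$ be a smooth even probability density on $u_0^\perp$, supported in $\{\|w\|\le r_0\}$. Let $\omega$ be a smooth function that equals $1$ on $[-1,1]$ and vanishes outside $[-2,2]$. Put $\eta=\delta n^{-\varepsilon/(2\beta+2)}$, and let $c_0>0$ be a small constant. For $0\le\theta\le c_0\delta$ and $b\in\{0,c_0\eta^{\beta+1}\}$, define

$$K(t)=(\theta t+\tau(\theta))\,\omega(t/h)+b\,\omega(t/\eta),\qquad f_{\theta,b}(y)=f_0(y)+K'(t)\chi(w).$$

The perturbation has integral zero, and it is supported in $B$ for large $n$. Its $C^\beta$ norm is at most

$$C\big(\theta h^{-\beta}+\theta^2h^{-\beta-1}+b\eta^{-\beta-1}\big)\le Cc_0 .$$

So the corresponding distribution $F_{\theta,b}$ belongs to $\mathcal F$ if $c_0$ is small.

For $z$ in a fixed small neighborhood of $z_0$ and large $n$, the cylinder $\{|t|\le2h,\ \|w\|\le r_0\}$ lies on one side of each hyperplane with index $j\ge2$. The perturbation does not change the probabilities of those halfspaces. Therefore

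$$L_{F_{\theta,b}}(z)=L_{F_0}(z)+a_1(z)\int K(H(z,w))\chi(w)\,dw .$$

Suppose that $b=0$ or $\theta\ge3\eta/c_1$. By (A.2), for $z$ near $z_\theta$ and $\|w\|\le r_0$, we have $|H(z,w)|<h$ and $b\,\omega(H(z,w)/\eta)=0$. Since $H$ is affine in $w$ and $\chi$ is even, $L_{F_{\theta,b}}$ coincides near $z_\theta$ with (A.1), for $\tau=\tau(\theta)$. The uniqueness in Lemma 2.1(ii) gives

$$z_{F_{\theta,b}}=z_\theta\quad\text{and}\quad D(F_{\theta,b})=D(F_0),\qquad\text{if }b=0\text{ or }\theta\ge3\eta/c_1 . \tag{A.3}$$

Suppose instead that $\theta=0$ and $b>0$. Then $H(z(0,b),w)=O(b)=o(\eta)$, and $K=b$ on $[-\eta,\eta]$. So $L_{F_{0,b}}$ coincides near $z(0,b)$ with (A.1), for $(\theta,\tau)=(0,b)$. Hence

$$D(F_{0,b})-D(F_0)=\Gamma(0,b)-\Gamma(0,0)=a_1(z_0)b+O(b^2). \tag{A.4}$$

**Step 3: proof of (1).** Take $\theta=c_0\delta$ and $F_1=F_{\theta,0}$. The $\chi^2$ divergence of $F_1$ from $F_0$ is at most $C\theta^2h=Cc_0^2/n$. For small $c_0$, the total variation distance between the two laws of the sample is thus at most $1/4$.

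Put $R_i=T_n-D(F_i)-F_n\psi_{F_i}$ for $i=0,1$. By (A.3), $R_0-R_1=F_n\varphi$, where $\varphi=\ell(\cdot,z_\theta)-\ell(\cdot,z_0)$. Consider the set where $\|w\|\le r_0$ and $t$ lies strictly between $0$ and $H(z_\theta,w)$. It has $F_0$–probability at least $c\theta$. On it, only the first indicator in (2.1) changes, so $|\varphi|\ge|a_1(z_0)|/2$ for large $n$. Since $E_{F_0}\varphi=O(\theta)$, we get $\operatorname{Var}_{F_0}\varphi\ge c\delta$.

The function $\varphi$ is bounded and $n\delta\to\infty$. By Lindeberg's theorem, the standardized $F_n\varphi$ is asymptotically normal under $F_0$. Hence, for a small $c_2>0$ and large $n$,

$$P_{F_0}\{|R_0-R_1|<2c_2n^{-\nu}\}\le1/4 .$$

If $P_{F_i}\{|R_i|\ge c_2n^{-\nu}\}<1/4$ held for both $i$, this probability would exceed $1-\frac14-(\frac14+\frac14)=\frac14$. This proves (1).

**Step 4: smoothness of expectations.** From now on, $b=c_0\eta^{\beta+1}=c_0n^{-\gamma-\varepsilon/2}$. For $j\ge1$, let $\zeta_j=\partial_\theta^jf_{\theta,b}/f_{\theta,b}$. This function has mean zero under $F_{\theta,b}$ and is supported on a set of volume $O(h)$. We have $|\zeta_1|\le C$, because $|\tau'(\theta)|\le C\delta\le Ch$, and $|\zeta_j|\le C_j/h$ for $j\ge2$. Hence

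$$nE\zeta_1^2\le Cnh=C\delta^{-2},\qquad nE\zeta_j^2\le C_jn/h\le C_j\delta^{-2j}\quad(j\ge2).$$

Let $\mathcal L_\theta=\prod_{i\le n}f_{\theta,b}(X_i)$, and fix an integer $r\ge1$. By Leibniz's rule, $\partial_\theta^r\mathcal L_\theta/\mathcal L_\theta=\sum_\Lambda Y_\Lambda$, where $\Lambda$ runs over the nonempty subsets of $\{1,\dots,n\}$ with at most $r$ elements. Each $Y_\Lambda$ is a sum of at most $r^r$ products $\prod_{i\in\Lambda}\zeta_{j_i}(X_i)$ with $j_i\ge1$ and $\sum j_i=r$. The $Y_\Lambda$ are orthogonal, and $EY_\Lambda^2\le C_rn^{-|\Lambda|}\delta^{-2r}$. Summing over $\Lambda$ and applying the Cauchy–Schwarz inequality gives

$$|\partial_\theta^rE_{F_{\theta,b}}S|\le C_r\delta^{-r}n^{M/2}$$

for every statistic $S$ with $\sup_{F\in\mathcal F}E_FS^2\le n^M$. Differentiation under the integral is allowed because, for fixed $n$, the density $f_{\theta,b}$ and its derivatives in $\theta$ are bounded by multiples of $f_0$.

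Let $G_i=F_{3i\eta/c_1,\,b}$ for $i=0,\dots,r$. These are defined for large $n$, since $\eta=o(\delta)$. Bounding the $r$th difference by the $r$th derivative, we get

$$\Big|\sum_{i=0}^r(-1)^i\binom riE_{G_i}S\Big|\le C_r(\eta/\delta)^rn^{M/2}.$$

Fix $r$ so large that the right side is $o(b)$. The coefficients on the left sum to zero. Therefore, for every real $a$,

$$|E_{G_0}S-a|\le2^r\max_{1\le i\le r}|E_{G_i}S-a|+o(b), \tag{A.5}$$

where the term $o(b)$ depends on neither $S$ nor $a$.

**Step 5: proof of (2) and (3).** By (A.3), $D(G_i)=D(F_0)$ for $1\le i\le r$. By (A.4), $b^*=D(G_0)-D(F_0)$ satisfies $cb\le|b^*|\le Cb$.

For (2), apply (A.5) with $S=T_n$ and $a=D(F_0)$. This gives

$$cb\le(2^r+1)\sup_{F\in\mathcal F}|E_FT_n-D(F)|+o(b),$$

which implies the claim.

For (3), write $\Delta=\Delta(T_n,S_n)$, and take $S=I\{T_n\le D(F_0)\}$ and $a=1/2$. For $i\ge1$, we have $|E_{G_i}S-1/2|\le\Delta$. Under $G_0$, $S$ is the indicator of the event

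$$\sqrt n\,(T_n-D(G_0))/S_n\le-\sqrt n\,b^*/S_n .$$

Since $S_n\le M$, we have $E_{G_0}S\le\Phi(-\sqrt n\,b^*/M)+\Delta$ if $b^*>0$, and $E_{G_0}S\ge\Phi(\sqrt n\,|b^*|/M)-\Delta$ if $b^*<0$. As $\sqrt n\,b\to0$, both cases give $|E_{G_0}S-1/2|\ge c\sqrt n\,b/M-\Delta$. Now (A.5) yields

$$c\sqrt n\,b/M\le(2^r+1)\Delta+o(b),$$

which proves (3). $\square$

*Proof of Theorem 2.2.* Split the sample into two halves. From the first half, compute the statistics $\hat z$ and $W$ of Proposition B.1, with $\pi=1/3$. Let $F^{(2)}$ be the empirical distribution of the second half, and put

$$T^{(2)}=F^{(2)}\ell(\cdot,\hat z)+W .$$

Its expectation is $E(L_F(\hat z)+W)=D(F)+O(n^{-\gamma})$. Moreover,

$$T^{(2)}-D(F)-F^{(2)}\psi_F=(F^{(2)}-F)\big(\ell(\cdot,\hat z)-\ell(\cdot,z_F)\big)+\big(L_F(\hat z)-D(F)\big)+W .$$

Conditioning on $\hat z$ and using Lemma 2.1(iii), we see that the first term has $L^2$ norm at most $C(\delta/n)^{1/2}$. The second has norm at most $C\delta^2$, because $z_F$ is a critical point. The third has norm at most $Cn^{-\nu}(\log n)^C$.

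Define $T^{(1)}$ by exchanging the halves. Let $T_n$ be the average of $T^{(1)}$ and $T^{(2)}$, weighted by the sizes of the first and second halves. Then (1) and (2) hold.

For (3), choose $\pi>0$ such that $\sup_F\operatorname{Var}_F\psi_F<(1-2\pi)V$. Compute $\hat z$, $W$ and $W'$ from a first group of $\lfloor\pi n\rfloor$ observations. Reserve a second group of the same size, and let $F^*$ be the empirical distribution of the remaining $m$ observations.

Let $V_1$ be $(n/m)\operatorname{Var}_F\ell(X,z)$ evaluated at $z=\hat z$. Let $\hat V_1$ be $n/m$ times the unbiased sample variance of $\ell(\cdot,\hat z)$ in the second group, and let $\hat V_2=n(W-W')^2/2$. With $Z$ an independent standard normal variable, define

$$\tilde T_n=F^*\ell(\cdot,\hat z)+W+n^{-1/2}(V-\hat V_1-\hat V_2)_+^{1/2}Z .$$

Put $R=\sqrt n\,(L_F(\hat z)+W-D(F))$ and $Y=V_1-\hat V_1-\hat V_2$. We have $\|\hat V_1-V_1\|_p\le Cn^{-1/2}\le C\delta$. Hence Proposition B.1 gives, for every $p$,

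$$\|R\|_p\le C\delta^{1/2}(\log n)^C,\qquad\|Y\|_p\le C\delta(\log n)^C . \tag{A.6}$$

Since $E\hat V_1=EV_1$ and $E[\hat V_2\mid\mathcal G]=\operatorname{Var}(R\mid\mathcal G)$, it also gives

$$|ER|\le Cn^{1/2-\gamma},\qquad E(R^2+Y)=E\big(E[R\mid\mathcal G]^2\big)=O(n^{1-2\gamma}). \tag{A.7}$$

By Lemma 2.1(iii), $V_1\le V-c+C\|\hat z-z_F\|$. Markov's inequality with a high moment then shows that the event

$$\Omega_n=\{\hat V_1+\hat V_2\le V,\ |Y|\le V/2\}$$

has probability $1-O(n^{-1})$.

Condition on the first two groups. On $\Omega_n$, the Berry–Esseen theorem and Lemma 2.1(iii) show that the conditional distribution function of $\sqrt n\,(\tilde T_n-D(F))$ is uniformly within $Cn^{-1/2}$ of that of $N(R,V+Y)$. Write $\Phi_V(t)=\Phi(t/\sqrt V)$, so that $\partial_V\Phi_V=\frac12\Phi_V''$. On $\Omega_n$, uniformly in $t$,

$$\Phi_{V+Y}(t-R)=\Phi_V(t)-R\,\Phi_V'(t)+\tfrac12(R^2+Y)\Phi_V''(t)+O(|R|^3+|RY|+Y^2).$$

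Take expectations. The complement of $\Omega_n$ contributes $O(n^{-1/2})$, by the Cauchy–Schwarz inequality. By (A.6) and (A.7),

$$\Delta(\tilde T_n,\sqrt V)\le C\big(n^{-1/2}+n^{1/2-\gamma}+\delta^{3/2}(\log n)^C\big).$$

The last term is $o(n^{-1/2})$ if $\beta>1$, and $o(n^{1/2-\gamma})$ if $\beta=1$. $\square$

*Proof of Theorem 3.1.* The quotient in (3.1) is odd in $u$ and has a single maximizer under $F_0$. So $O(x,F_0)>0$, and (3.3) gives $\lambda_2\ne0$ at $z_0$. Thus (L1) holds with $t_1=m+s$, $t_2=m$, $t_3=m-s$ and $a_1=\lambda_2$.

Write $\xi=(v,m,s)$ and $L_F=a(\xi)+\lambda'k_F(\xi)$. The set $\{k_F=0\}$ is the graph of $v\mapsto(\mu(F_u),\sigma(F_u))$. The Jacobian of $k_F$ in $(m,s)$ has determinant $p_0(p_++p_-)>0$. So for $F_0$ the graph is smooth, and the Jacobian matrix $N$ of $k_{F_0}$ in $\xi$ at $z_0$ has rank two.

By (P), the restriction of $a$ to this graph has a nondegenerate minimum at $v=0$. Together with (3.3), this gives $\nabla L_{F_0}(z_0)=0$ and

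$$A=\begin{pmatrix}Q&N'\\N&0\end{pmatrix},\qquad Q\text{ positive definite on }\ker N .$$

Suppose that $A(\xi,\lambda)=(e_1,0)$. Then $\xi\in\ker N$ and $e_1'\xi=\xi'Q\xi$. For $e_1=0$, this forces $\xi=0$ and then $\lambda=0$. This proves (L2).

The vector $e$ in (L3) has the form $(e_1,0)$. Hence $e'A^{-1}e=\xi'Q\xi$, which is positive unless $\xi=0$. In that case $e_1=N'\lambda$ is orthogonal to $\ker N$, that is, the function

$$v\mapsto\mu(F_{0,u})+\sigma(F_{0,u})-u'y_0$$

has zero gradient at $v=0$. This determines the component of $y_0$ orthogonal to $u_0$, so it excludes only one point of the hyperplane in (P). Since $B$ is open and $d\ge2$, (L3) holds.

Finally, let $\rho\to0$. Then $F$ tends to $F_0$ in total variation, and the densities of $u'X$ converge uniformly, in both cases uniformly over $F\in\mathcal F$. Under $F_0$, these densities are bounded below on compact intervals, uniformly in $u$. It follows that $\mu(F_u)$ and $\sigma(F_u)$ converge uniformly in $u$, and hence that every optimal direction for $F$ tends to $u_0$.

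Such a direction, with its median, its MAD and the multipliers (3.3), is a critical point of $L_F$ by Lagrange's rule. The critical value is $PD(x,F)$. For small $\rho$ this point lies in $U$, so it equals $z_F$. $\square$

*Proof of Theorem 4.1.* Condition (L1) holds with $J=1$, $a_0=0$, $a_1=1$ and $t_1=u'x$. By (H), (L2) holds with $A$ positive definite. For $y_0$ on the hyperplane in (H), we have $e=x-y_0$. So any such $y_0\in B$ other than $x$ satisfies (L3).

The probabilities of halfspaces under $F$ and $F_0$ differ by at most $C\rho$. For small $\rho$, every minimizer in (4.1) therefore corresponds to an interior point of $U$. That point is critical, so it equals $z_F$. $\square$

*Proof of Proposition 4.1.* Take $z_n$ with $\|z_n\|=n^{-1/3}$, and let $Y_n=F_n(\ell(\cdot,0)-\ell(\cdot,z_n))$. Then

$$HD(x,F_n)\le F_n\ell(\cdot,0)-\max(Y_n,0).$$

We have $EY_n=O(n^{-2/3})$, because $0$ is a critical point. The symmetric difference of the two halfspaces has probability of exact order $n^{-1/3}$, so $\operatorname{Var}Y_n$ has exact order $n^{-4/3}$. By Lindeberg's theorem, $P\{Y_n\ge n^{-2/3}\}$ is bounded away from zero for large $n$. Taking expectations proves the claim. $\square$

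## Appendix B: A higher order bias correction

The construction starts with a stochastic approximation based on high order differences (compare Fabian, 1967). It then estimates the terms of a Taylor expansion from independent blocks, keeping only those products whose factors are not simultaneously at fine scales. This kind of truncation comes from the estimation of cubic and higher order functionals; see Kerkyacharian and Picard (1996) and Robins et al. (2008).

**Proposition B.1.** *Assume (L1) and (L2), and fix $0<\pi<1$. For large $n$, one can construct from $\lfloor\pi n\rfloor$ observations statistics $\hat z\in U$, $W$ and $W'$, and a $\sigma$–field $\mathcal G$, with the following properties. The point $\hat z$ is $\mathcal G$–measurable, and $W$ and $W'$ are conditionally i.i.d. given $\mathcal G$. For every $p\ge2$, uniformly over $\mathcal F$,*

$$\|\hat z-z_F\|_p\le C_p\delta,\qquad\|W\|_p\le C_pn^{-\nu}(\log n)^C,$$

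$$\big\|L_F(\hat z)+E[W\mid\mathcal G]-D(F)\big\|_p\le C_pn^{-\gamma}.$$

*Proof.* We divide the observations into a fixed number of blocks, each of size of order $n$. Constants may depend on $p$.

**Step 1: estimators of derivatives.** Let $k=\lceil\beta\rceil$. For a multi-index $\alpha$ with $1\le|\alpha|\le k$, put

$$\theta_\alpha(z)=\partial^\alpha L_F(z)/\alpha!,\qquad\kappa_\alpha=\beta+1-|\alpha|\ge\kappa:=\beta+1-k>0 .$$

Choose $b_*>0$ so that the grid $\{z+b\iota:\iota\in\mathbb N_0^q,\ |\iota|\le k\}$ lies in $2U$ whenever $z\in U$ and $0<b\le b_*$. There is a unique polynomial of degree at most $k$ that interpolates $\ell(y,\cdot)$ on this grid. Let $\varphi_\alpha(y;z,b)$ be its coefficient of $(\cdot-z)^\alpha$. It equals $b^{-|\alpha|}$ times a fixed linear combination of the differences $\ell(y,z+b\iota)-\ell(y,z)$.

Interpolation reproduces the Taylor polynomial of $L_F$. So Lemma 2.1 gives

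$$|F\varphi_\alpha(\cdot;z,b)-\theta_\alpha(z)|\le Cb^{\kappa_\alpha},\qquad F|\varphi_\alpha(\cdot;z,b)|^p\le Cb^{1-p|\alpha|}. \tag{B.1}$$

Rosenthal's inequality states that a sum of $m$ i.i.d. centered variables distributed as $Y$ has $L^p$ norm at most $C_p(m^{1/2}\|Y\|_2+m^{1/p}\|Y\|_p)$. Hence the mean $\bar\varphi_\alpha$ over $m$ observations satisfies

$$\|\bar\varphi_\alpha-F\varphi_\alpha\|_p\le Cm^{-1/2}b^{1/2-|\alpha|}\qquad\text{if }mb\ge b_* . \tag{B.2}$$

**Step 2: the point $\hat z$.** Start from $z^{(0)}=z_0$. At stage $i$, average the vector $(\varphi_\alpha)_{|\alpha|=1}$, with $z=z^{(i-1)}$ and $b=b_*2^{-i/(2\beta+1)}$, over $2^i$ new observations from the first block. Call the result $\hat g_i$. Let $z^{(i)}$ be the projection of $z^{(i-1)}-A^{-1}\hat g_i$ onto $U$. By Lemma 2.1(ii), (B.1) and (B.2),

$$\|z^{(i)}-z_F\|_p\le\tfrac12\|z^{(i-1)}-z_F\|_p+C2^{-i\beta/(2\beta+1)} .$$

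Since $\beta/(2\beta+1)<1$, induction gives $\|z^{(i)}-z_F\|_p\le C2^{-i\beta/(2\beta+1)}$. Let $\hat z$ be the last iterate that the block allows. Then $\|\hat z-z_F\|_p\le C\delta$.

If $\beta=1$, take $W=W'=0$ and $\mathcal G=\sigma(\hat z)$. The bound $|L_F(\hat z)-D(F)|\le C\|\hat z-z_F\|^2$ finishes the proof. From now on $\beta>1$, so $k\ge2$.

**Step 3: the critical value of a polynomial.** For $\theta=(\theta_\alpha)_{1\le|\alpha|\le k}$, let $Q_\theta(\xi)=\sum_\alpha\theta_\alpha\xi^\alpha$. Let $\Theta$ be the set defined by

$$\theta_\alpha=0\ \ (|\alpha|=1),\qquad\|I-A^{-1}\nabla^2Q_\theta(0)\|\le\tfrac12,\qquad|\theta_\alpha|\le C_0\ \ (|\alpha|\ge3).$$

It is a product of compact convex sets, one for each degree. By Lemma 2.1, we can choose $C_0$ so that $\theta(z)$, with its linear part set to zero, lies in $\Theta$ for all $z\in U$ and $F\in\mathcal F$.

For $\theta$ near $\Theta$, the map $\xi\mapsto\xi-A^{-1}\nabla Q_\theta(\xi)$ is a $\frac34$–contraction of a fixed small ball around $0$. Its fixed point $\xi(\theta)$ is smooth in $\theta$, and it vanishes when the linear part of $\theta$ does. Multiplying by a cutoff equal to one near $\Theta$, we regard $\xi(\cdot)$ as a smooth function with compact support. Put $\Psi(\theta)=Q_\theta(\xi(\theta))$. Then $\Psi=0$ on $\Theta$. Near $\Theta$, the point $\xi(\theta)$ is critical for $Q_\theta$, and so

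$$\partial\Psi/\partial\theta_\alpha=\xi(\theta)^\alpha . \tag{B.3}$$

We claim that, for $z\in U$,

$$|D(F)-L_F(z)-\Psi(\theta(z))|\le C\|z-z_F\|^{\beta+1}. \tag{B.4}$$

The left side is bounded, so we may assume that $\xi^*=z_F-z$ is small. Then $\theta=\theta(z)$ is near $\Theta$, because $\|\nabla L_F(z)\|\le C\|\xi^*\|$. Taylor's formula gives

$$|D(F)-L_F(z)-Q_\theta(\xi^*)|\le C\|\xi^*\|^{\beta+1},\qquad\|\nabla Q_\theta(\xi^*)\|\le C\|\xi^*\|^\beta .$$

By the contraction property, $\|\xi^*-\xi(\theta)\|\le C\|\xi^*\|^\beta$. Hence $|Q_\theta(\xi^*)-\Psi(\theta)|\le C\|\xi^*\|^{2\beta}$. As $2\beta\ge\beta+1$, (B.4) follows.

**Step 4: expansion around estimated coefficients.** For $|\alpha|\ge2$, average $\varphi_\alpha(\cdot;\hat z,h)$ over the second block. Project the averages of each degree onto the corresponding factor of $\Theta$, and set the linear part to zero. This defines $\hat\theta\in\Theta$. Let $\mathcal G$ be generated by the first two blocks, and put $e_\alpha=\theta_\alpha(\hat z)-\hat\theta_\alpha$. Then

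$$\|e_\alpha\|_p\le Ch^{\kappa_\alpha}.$$

For $|\alpha|=1$ this follows from Step 2. For $|\alpha|\ge2$ it follows from (B.1), (B.2) and $n^{-1/2}=h^{\beta+1/2}$.

Fix an integer $N$ with $\kappa(N+1)\ge\beta(\beta+1)$. By (B.4) and Taylor's formula for $\Psi$ at $\hat\theta$,

$$D(F)-L_F(\hat z)=\sum_{s=1}^N\ \sum_{\alpha_1,\dots,\alpha_s}\Psi_{\alpha_1\dots\alpha_s}\,e_{\alpha_1}\cdots e_{\alpha_s}+R^*,\qquad\|R^*\|_p\le C\delta^{\beta+1}. \tag{B.5}$$

Here $\Psi_{\alpha_1\dots\alpha_s}$ is $1/s!$ times the corresponding partial derivative of $\Psi$ at $\hat\theta$. It is bounded and $\mathcal G$–measurable.

Consider a tuple $(\alpha_1,\dots,\alpha_s)$, and let $r=|\alpha_j|$ be its largest degree. By (B.3), $\partial\Psi/\partial\theta_{\alpha_j}$ is, near $\Theta$, a product of $r$ functions that vanish whenever the linear part of $\theta$ does. So the coefficient of the tuple is zero unless at least $r$ of the other indices have degree one. We discard the tuples that fail this requirement. Each remaining tuple satisfies

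$$\prod_{j=1}^sh^{\kappa_{\alpha_j}}\le h^{\beta+1-r}\delta^r . \tag{B.6}$$

**Step 5: estimation of the products.** Put $b_i=2^{-i}h$ and

$$d_{\alpha,0}=F\varphi_\alpha(\cdot;\hat z,h)-\hat\theta_\alpha,\qquad d_{\alpha,i}=F\big(\varphi_\alpha(\cdot;\hat z,b_i)-\varphi_\alpha(\cdot;\hat z,b_{i-1})\big)\quad(i\ge1).$$

By (B.1) and Step 4,

$$e_\alpha=\sum_{i\ge0}d_{\alpha,i},\qquad\|d_{\alpha,i}\|_p\le Ch^{\kappa_\alpha}2^{-i\kappa_\alpha}. \tag{B.7}$$

Let $i_*$ be the least integer with $2^{i_*}\ge(h/\delta)(\log n)^{N/\kappa}$. Then $i_*=O(\log n)$ and $nb_{i_*}\to\infty$. Take $N$ new blocks, and define $\hat d^{(j)}_{\alpha,i}$ by replacing $F$ in $d_{\alpha,i}$ with the empirical distribution of the $j$th of them. By (B.2) and (B.7),

$$\|\hat d^{(j)}_{\alpha,i}\|_p\le Ch^{\kappa_\alpha}2^{i(|\alpha|-1/2)}\qquad(i\le i_*). \tag{B.8}$$

Define

$$W=\sum_{s=1}^N\ \sum_{\alpha_1,\dots,\alpha_s}\Psi_{\alpha_1\dots\alpha_s}\sum_{i_1+\dots+i_s\le i_*}\ \prod_{j=1}^s\hat d^{(j)}_{\alpha_j,i_j},$$

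and define $W'$ in the same way from $N$ further blocks.

Given $\mathcal G$, the factors of each product are independent, with means $d_{\alpha_j,i_j}$. Hence $E[W\mid\mathcal G]$ differs from the sum in (B.5) only by the terms with $i_1+\dots+i_s>i_*$. For a tuple with largest degree $r$, every $\kappa_{\alpha_j}$ is at least $\beta+1-r\ge\kappa$. By Hölder's inequality, (B.6) and (B.7), its omitted terms have total $L^p$ norm at most

$$Ch^{\beta+1-r}\delta^r\sum_{i>i_*}i^N2^{-i(\beta+1-r)}\le Ch^{\beta+1-r}\delta^r(\delta/h)^{\beta+1-r}=C\delta^{\beta+1}.$$

Together with (B.5), this proves the last bound of the proposition.

Finally, by Hölder's inequality, (B.6) and (B.8), each product in $W$ has $L^p$ norm at most

$$Ch^{\beta+1-r}\delta^r2^{i_*(r-1/2)}\le Ch^{\beta+1/2}\delta^{1/2}(\log n)^C=Cn^{-\nu}(\log n)^C .$$

There are $O((\log n)^N)$ such products, which gives the bound on $\|W\|_p$. $\square$
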